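# How local can a dual of a compactly supported shearlet frame be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frames with an identifiable dual were introduced to analyze $\ell^p$-minimization with transforms such as compactly supported shearlets. We ask how close these shearlet frames can come to having such a dual. More generally, we allow reconstruction by an arbitrary Bessel sequence whose elements are no wider than the shearlets. Suppose that the generators have width $R$ and that their restrictions to the rows of the sampling lattice span a space of dimension $M$. We show that the best possible reconstruction error is $\exp(-\Theta(RM))$. The lower bound requires no structure or regularity of the reconstructing functions, and the upper bound is attained by rescaling a suitable frame. We also prove that no exact dual decays exponentially. For spline generators, and for refinable generators with rational sampling, exact duals decay at best at an explicit polynomial rate.

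## 1 Introduction

Consider a signal $f$ that is described by its coefficients $\langle f,\psi_\lambda\rangle$ in a frame $\Psi$. To get the signal back one needs a second family with

$$f=\sum_\lambda\langle f,\psi_\lambda\rangle\,\widetilde\psi_\lambda .$$

Such a *dual frame* always exists, but it need not resemble $\Psi$. This matters in the analysis formulation of compressed sensing, where sparsity is measured in one of the two families and the signal is expanded in the other.

Ma [14] resolves this mismatch by assuming that $\Psi$ has an *identifiable dual*. This is a dual for which there are $d_1,d_2>0$ with

$$d_1|\langle f,\psi_\lambda\rangle|\le|\langle f,\widetilde\psi_\lambda\rangle|\le d_2|\langle f,\psi_\lambda\rangle|\qquad\text{for all } f \text{ and }\lambda. \tag{1.1}$$

The motivating example in [14], and the transform used in its reconstruction experiments, is the shearlet transform. Whether (1.1) can hold for compactly supported shearlets, exactly or approximately, is not examined there.

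Comparing kernels in (1.1) gives $\widetilde\psi_\lambda=w_\lambda\psi_\lambda$ for bounded scalars $w_\lambda$. These may vary arbitrarily with scale, direction and position. An identifiable dual therefore need not be a shearlet system, but it does keep the supports. This leads to our question: *how accurately can one reconstruct from shearlet coefficients with functions that are as well localized as the shearlets and otherwise arbitrary?*

### 1.1 Overview of related work

**Rescaled frames.** Positive weights $w_\lambda$ lead to the scalable frames of [12], and real weights to the signed frames of [15]. For a finite frame, the existence of such weights is a finite linear problem.

**Shearlet frames and their duals.** Band-limited shearlets can form Parseval frames [7], and they can have well-behaved duals [5]. Compactly supported frames were constructed in [9], with upper estimates for the ratio of their frame bounds. The survey [10] describes a trade-off between compact support, tightness and separability, but does not quantify it. Kutyniok and Lim [11] obtain a dual in closed form for a modified system with infinitely many generators. Grohs [6] shows that polynomial localization passes, with some loss, to canonical duals.

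**Negative results.** Houska [8] rules out shearlet scaling functions with good decay and regularity. The closest result to ours that we know is due to Grohs [4, Theorem 2.6]. He shows that a *continuous* cone-adapted system without frequency projections is not tight, and remarks that the argument extends to duals with shearlet structure. His obstruction is the double counting where the two cones overlap, which weights can compensate. We are not aware of earlier lower bounds for unstructured duals, or of bounds in terms of the support size.

### 1.2 Contribution

Our results concern shearlet systems in $L^2(\mathbb R^2)$ with finitely many continuous, compactly supported generators.

- Every reconstruction of width $R$ has error at least $e^{-CRM}$, with an absolute constant $C$ (Theorem 2.4). In particular, identifiable duals do not exist, and no rescaling brings the ratio of the frame bounds below $1+e^{-CRM}$.
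- The exponent $RM$ is optimal. It is attained by families that satisfy (1.1) (Theorem 2.6).
- No exact dual decays exponentially. For the usual types of generators there is an explicit limit on the polynomial rate of decay (Theorem 2.9).

The lower bounds come from the line that is fixed by all shears. On this line, a reconstruction formula turns into a wavelet expansion of the nonlocal operator with symbol $|\xi|$. The fine scales are too narrow to produce its long-range part, and the coarse scales contain too few functions. Counting coarse-scale functions in this way is in the spirit of Landau's density theorem [13] and of the dimension function for wavelets [1]. The upper bound uses the painless expansions of [3].

### 1.3 Outline

Section 2 contains the definitions and the main results. They are proved in Section 3. Section 4 lists what remains open.

**Notation.** We identify a Bessel sequence $\Psi$ with its analysis operator, and we denote frame bounds by $c_1\le c_2$. The Fourier transform is $\hat f(\xi)=\int f(x)e^{-2\pi ix\xi}dx$, and $\mathcal F_1$ is the Fourier transform in the first of two variables. On $\mathbb R$, the operators $D$ and $|D|$ have symbols $\xi$ and $|\xi|$, and

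$$\|f\|_*^2=\int|\xi|\,|\hat f(\xi)|^2\,d\xi .$$

The letters $C,c$ denote positive absolute constants. The letter $C'$ denotes constants that may depend on the systems and on fixed auxiliary data, but not on summation indices or on parameters that tend to a limit. All of these may change from line to line.

## 2 Local reconstruction from shearlet coefficients

### 2.1 Shearlet systems

Fix real numbers $a\ge2$, $1<b<a$ and $\tau>0$, and put $\rho=b/a$. Parabolic scaling is the case $b=\sqrt a$. For $\lambda=(j,k,n,r)\in\mathbb Z^4$ define the unitary operator

$$\pi_\lambda f(x)=(ab)^{j/2}f(a^jx_1+kb^jx_2-n,\ b^jx_2-\tau r).$$

Any rectangular sampling lattice can be brought to the form $\mathbb Z\times\tau\mathbb Z$ by an isotropic dilation.

**Definition 2.1.** Let $\psi^1,\dots,\psi^L\in C_c(\mathbb R^2)$. The *full shearlet system* consists of all $\pi_\lambda\psi^\ell$. A *cone-adapted shearlet system* with aperture $\kappa\ge1$ is the union of three parts:

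- the horizontal part, consisting of the $\pi_\lambda\psi^\ell$ with $j\ge0$ and $|k|\le\lceil\kappa\rho^{-j}\rceil$;
- a vertical part of the same form with $x_1$ and $x_2$ interchanged, possibly with other generators in $C_c(\mathbb R^2)$;
- the translates of a function $\phi\in C_c(\mathbb R^2)$ along some lattice.

By a *shearlet system* we mean a system of either kind.

**Definition 2.2.** The system has *width* $R\ge1$ if every $\psi^\ell$ vanishes for $|x_1|>R$. Its *traces* are the functions $\psi^\ell(\cdot,\tau r)$ with $\ell\le L$ and $r\in\mathbb Z$. It has *trace rank* $M\in\mathbb N$ if the traces span a space of dimension at most $M$.

If the generators are separable, one can take $M=L$. If their supports have height $H$, one can take $M\le L(H/\tau+1)$. Thus $RM$ is at most of the order of the number of lattice cells in the bounding boxes of the generators.

### 2.2 Reconstruction families

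**Definition 2.3.** Let the shearlet system $\Psi$ be a Bessel sequence. A *reconstruction family* is any Bessel sequence $\widetilde\Psi$ with the same index set. Its *error* is $\|\widetilde\Psi^*\Psi-\mathrm{Id}\|$.

Write the element that corresponds to $\pi_\lambda\psi^\ell$ as $\pi_\lambda\theta^\ell_\lambda$, and call the functions $\theta_\lambda^\ell$ the *profiles*. The family has *width* $R$ if all profiles vanish for $|x_1|>R$. It has *envelope* $v\in L^1(\mathbb R)\cap L^2(\mathbb R)$ if all profiles satisfy $|\theta^\ell_\lambda(x)|\le v(x_1)$ almost everywhere.

Dual frames are exactly the reconstruction families with error zero. The profiles need not be related to each other, and no localization in $x_2$ is required. In the cone-adapted case, width and envelope put no restriction on the elements that correspond to the other two parts.

### 2.3 The optimal error

**Theorem 2.4.** *There is an absolute constant $C$ with the following property. Let $\Psi$ be a Bessel shearlet system of width $R$ and trace rank $M$. Then every reconstruction family of width $R$ satisfies*

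$$\|\widetilde\Psi^*\Psi-\mathrm{Id}\|\ge e^{-CRM}.$$

The bound does not depend on the Bessel bounds, the smoothness of the generators or their number of vanishing moments.

**Corollary 2.5.** *A shearlet frame of width $R$ and trace rank $M$ has no identifiable dual. If any rescaling of its elements is a frame with bounds $c_1,c_2$, then $c_2/c_1\ge1+2e^{-CRM}$.*

For fixed $a$, the exponent has the right order in both parameters.

**Theorem 2.6.** *There are absolute constants $c,C_0>0$ such that the following holds whenever $R\ge1$, $M\in\mathbb N$ and $RM\ge C_0a$. Let $\tau=1/M$.*

*i) There is a full shearlet frame of width $R$ and trace rank $M$ with $\|\Psi^*\Psi-\mathrm{Id}\|\le e^{-cRM/a}$.*

*ii) There is a cone-adapted shearlet frame with aperture $2$, width $R$ and trace rank $M$ that has a reconstruction family satisfying (1.1) with error at most $e^{-cRM/a}$.*

### 2.4 Decay of exact duals

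By Theorem 2.4, an exact dual must have tails. We can say more about their size when the coarse scales are locally finite-dimensional.

**Definition 2.7.** A shearlet system has *order at most $K$* if there is an open interval on which the functions $\eta(a^jx-n)$, with $\eta$ a trace, $j<0$ and $n\in\mathbb Z$, span a finite-dimensional space that does not contain all polynomials of degree at most $K$.

**Example 2.8.** i) Suppose the traces are piecewise polynomials of degree less than $K$, with finitely many knots. The knots of the functions in Definition 2.7 form a locally finite set. Any interval that avoids them shows that the order is at most $K$.

ii) Let $a=2$, $N\in\mathbb N$, and let $\varphi\in C_c(\mathbb R)$ be supported in $[0,K/N]$. Suppose that $\varphi(x/2)$ and all traces are finite linear combinations of the translates $\varphi(x-m/N)$, $m\in\mathbb Z$. Then so are all functions in Definition 2.7. On $(0,1/N)$ they span a space of dimension at most $K$, so the order is at most $K$. This covers the separable generators of [9] when the horizontal sampling constant is rational.

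**Theorem 2.9.** *Let $\Psi$ be a shearlet frame and let $\widetilde\Psi$ be any dual frame.*

*i) $\widetilde\Psi$ has no envelope of the form $C'e^{-\nu|t|}$ with $\nu>0$.*

*ii) If $\Psi$ has order at most $K$, then $\widetilde\Psi$ has no envelope of the form $C'(1+|t|)^{-s}$ with $s>K+2$.*

## 3 Proofs

### 3.1 Reduction to one dimension

Let $\Psi$ have width $R$ and trace rank $M$. For $p=(j,n,r,\ell)$ put

$$\eta_p(x)=a^j\psi^\ell(a^jx-n,-\tau r),\qquad I_p=\{x\in\mathbb R:|a^jx-n|\le R\}.$$

Then $\eta_p$ is supported in $I_p$, and it vanishes for all but finitely many pairs $(r,\ell)$. By the Cauchy–Schwarz inequality,

$$\sum_{n,r,\ell}|\langle f,\eta_p\rangle|^2\le C'a^j\|f\|_2^2\qquad\text{for every } j. \tag{3.1}$$

An interval $I$ meets $I_p$ for at most $a^j|I|+3R$ values of $n$. Since $\sum_{j<0}a^j\le1$, it follows that

$$\dim\operatorname{span}\{\eta_p:-J\le j<0,\ I_p\cap I\neq\emptyset\}\le M(|I|+3RJ). \tag{3.2}$$

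Theorems 2.4 and 2.9 rest on the following statement.

**Proposition 3.1.** *Let $\widetilde\Psi$ be a reconstruction family with error $\varepsilon$ that has width $R$, respectively envelope $v$. Then there are $\widetilde\eta_p\in H^{-1}(\mathbb R)$ such that, for all $f,g\in H^1(\mathbb R)$:*

*i) $\widetilde\eta_p$ is supported in $I_p$, respectively $|\widetilde\eta_p(x)|\le a^jv(a^jx-n)$;*

*ii) $\sum_p|\langle\widetilde\eta_p,g\rangle|^2\le C'\|g\|_*^2$;*

*iii) $\Big|\sum_p\langle f,\eta_p\rangle\langle\widetilde\eta_p,g\rangle-\langle|D|f,g\rangle\Big|\le2\varepsilon\|f\|_*\|g\|_*$.*

We need three lemmas. Let $B$ be a common Bessel bound for $\Psi$ and $\widetilde\Psi$, so that all profiles have norm at most $\sqrt B$. Both localization conditions define closed convex sets. They are therefore preserved under averages and weak limits.

**Lemma 3.2.** *We have $\int\psi^\ell(x_1,x_2)\,dx_1=0$ for all $x_2$ and $\ell$. The corresponding statement holds for the vertical generators.*

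*Proof.* Fix $k_0$. Some scale of $\Psi$ contains all shears $|k|\le k_0$. By dilation, the functions $\pi_{0,k,n,r}\psi^\ell$ with $|k|\le k_0$ have Bessel bound $B$. Averaging the Bessel inequality over all translates of a test function gives

$$\sum_{|k|\le k_0}|\hat\psi^\ell(\xi_1,\xi_2-k\xi_1)|^2\le\tau B$$

almost everywhere, and hence everywhere by continuity. Put $\xi_1=0$ and let $k_0\to\infty$. ∎

**Lemma 3.3.** *It suffices to prove Proposition 3.1 for full systems.*

*Proof.* Let $\Psi$ be cone-adapted. For $f\in C_c^\infty(\mathbb R^2)$ put $f_J=\pi_{J,0,0,0}f$. We first show that the coefficients of $f_J$ outside the horizontal part tend to zero in $\ell^2$ as $J\to\infty$. For the translates of $\phi$, their squared norm is at most $C'\|f_J\|_1^2=C'(ab)^{-J}$.

Let $(\psi^{\mathrm v}_m)_{m\in\mathbb Z^2}$ be the vertical elements with a fixed scale $j$, shear and generator. They are bounded by $C'(ab)^{j/2}$. Their supports have bounded overlap, and each support meets every vertical line in a set of length at most $C'a^{-j}$. The function $f_J$ is bounded by $C'(ab)^{J/2}$ and is supported in $|x_1|\le C'a^{-J}$. Hence

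$$\sum_m|\langle f_J,\psi_m^{\mathrm v}\rangle|^2\le\sup_m|\langle f_J,\psi_m^{\mathrm v}\rangle|\sum_m|\langle f_J,\psi_m^{\mathrm v}\rangle|\le C'(ab)^{\frac{j+J}2}a^{-j-J}(ab)^{\frac{j-J}2}=C'b^ja^{-J}.$$

By Lemma 3.2 we may first integrate by parts in $x_2$. This gives the same bound with the extra factor $(b^Ja^{-j})^2$. Summing over the $O(\rho^{-j})$ shears and over $j$ yields

$$C'a^{-J}\sum_{j\ge0}a^j\min\{1,b^{2J}a^{-2j}\}\le C'\rho^J\to0 .$$

Now note that $\pi_{J,0,0,0}\,\pi_{j,k,n,r}=\pi_{j+J,k,n,r}$. For $g\in L^2(\mathbb R^2)$, the error bound applied to $f_J$ and $g_J$ therefore gives

$$\Big|\sum\langle f,\pi_\lambda\psi^\ell\rangle\langle\pi_\lambda\theta^\ell_{j+J,k,n,r},g\rangle-\langle f,g\rangle\Big|\le\varepsilon\|f\|_2\|g\|_2+o(1).$$

The sum runs over index sets that exhaust the full system as $J\to\infty$. Choose a subsequence of $J$ along which every $\theta^\ell_{j+J,k,n,r}$ converges weakly.

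By Fatou's lemma, the full system and the family with the limit profiles both have Bessel bound $B$. The second factors in the sum are bounded in $\ell^2$ and converge entrywise, hence weakly. So the limit family has error at most $\varepsilon$. It has the same width or envelope as $\widetilde\Psi$. ∎

From now on $\Psi$ is full. Define a unitary operator $W$ on $L^2(\mathbb R^2)$, and operators $U_p$, by

$$Wf(\xi,u)=|\xi|^{-1/2}\mathcal F_1f(\xi,u/\xi),\qquad U_pf(x)=a^jf(a^jx_1-n,\ b^jx_2-\tau r).$$

Under $W$, shears become modulations:

$$W\pi_{j,k,n,r}f=\rho^{j/2}e^{2\pi ik\rho^ju}\,WU_pf. \tag{3.3}$$

Put $G_p=WU_p\psi^\ell$ and $H_{p,k}=WU_p\theta^\ell_{j,k,n,r}$. We write $[F,G](u)=\int F(\xi,u)\overline{G(\xi,u)}\,d\xi$. The next lemma removes the dependence of the profiles on $k$.

**Lemma 3.4.** *There are $\theta_p\in L^2(\mathbb R^2)$, with the same width or envelope as the profiles, such that the functions $H_p=WU_p\theta_p$ satisfy*

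$$\sum_p\|[F_1,G_p]\|_2^2\le B\|F_1\|_2^2,\qquad\sum_p\|[F_2,H_p]\|_2^2\le B\|F_2\|_2^2 \tag{3.4}$$

*for all $F_1,F_2\in L^2(\mathbb R^2)$. If moreover $\sum_p(1+\rho^j)\|[F_1,G_p]\|_2^2<\infty$, then*

$$\Big|\sum_p\big\langle[F_1,G_p],[F_2,H_p]\big\rangle-\langle F_1,F_2\rangle\Big|\le\varepsilon\|F_1\|_2\|F_2\|_2. \tag{3.5}$$

*Proof.* Choose a sequence $S\to\infty$ along which, for every $p$, the arithmetic means of $\theta^\ell_{j,k,n,r}$ over $|k|\rho^j\le S$ converge weakly. Call the limits $\theta_p$.

Let $\alpha_p$, $\beta_{p,k}$ and $\beta_p$ be the Fourier transforms of the integrable functions $[F_1,G_p]$, $[F_2,H_{p,k}]$ and $[F_2,H_p]$. Apply the error bound and the Bessel bound to $e^{2\pi itu}F_1$ and $e^{2\pi itu}F_2$. By (3.3), for every real $t$,

$$\Big|\sum_{p,k}\rho^j\,(\alpha_p\overline{\beta_{p,k}})(k\rho^j-t)-\langle F_1,F_2\rangle\Big|\le\varepsilon\|F_1\|_2\|F_2\|_2,\qquad\sum_{p,k}\rho^j|\beta_{p,k}(k\rho^j-t)|^2\le B\|F_2\|_2^2 .$$

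Average both inequalities over $|t|\le S$. The first sum becomes $\sum_p\langle\alpha_p,\beta_p^S\rangle$, where

$$\beta_p^S(s)=\frac{\rho^j}{2S}\sum_{k:\,|k\rho^j-s|\le S}\beta_{p,k}(s).$$

This sum has at most $2S\rho^{-j}+1$ terms. The Cauchy–Schwarz inequality and the second averaged inequality thus give

$$\sum_p\frac{\|\beta_p^S\|_2^2}{1+\rho^j/(2S)}\le B\|F_2\|_2^2 .$$

For fixed $p$ and $s$, the numbers $\beta_{p,k}(s)=\langle e^{-2\pi isu}F_2,H_{p,k}\rangle$ are bounded in $k$. The range of summation differs from $|k|\rho^j\le S$ by a bounded number of terms. Hence $\beta^S_p\to\beta_p$ pointwise.

Fatou's lemma and Plancherel's theorem give the second inequality in (3.4). The first follows in the same way.

Finally, $\big((1+\rho^j)^{-1/2}\beta_p^S\big)_p$ is bounded in $\bigoplus_pL^2(\mathbb R)$ and converges pointwise, hence weakly. Pairing it with $\big((1+\rho^j)^{1/2}\alpha_p\big)_p$ proves (3.5). ∎

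*Proof of Proposition 3.1.* We let the test functions concentrate near $u=0$. For $\delta\in\{2^{-1},2^{-2},\dots\}$ put

$$\chi_\delta(u)=\big(u\log(1/\delta)\big)^{-1/2}\,\mathbf 1_{[\delta^2,\delta]}(u),$$

so that $\|\chi_\delta\|_2=1$. Fix a sign $\sigma$. Let $\varphi_1,\varphi_2$ be bounded functions with compact support in $\mathbb R\setminus\{0\}$, and assume that $\sigma\xi>0$ on the support of $\varphi_2$. Set

$$F_i(\xi,u)=\varphi_i(\xi)\chi_\delta(\sigma u),\qquad\gamma_p=|\xi|^{-1/2}\hat\eta_p .$$

*Step 1: the shearlets.* If $h$ is supported in an interval $I$, then

$$\sum_n\Big|\int h(\xi)e^{2\pi ina^{-j}\xi}\,d\xi\Big|^2\le(a^j+|I|)\|h\|_2^2 .$$

This follows from Parseval's identity after cutting $I$ into pieces of length $a^j$. Apply it for each $u$, integrate in $u$, and substitute $u=\xi t$. Then $\delta^2/C'\le|t|\le C'\delta$ and $du/|u|=dt/|t|$. We obtain, uniformly in $\delta$,

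$$\sum_{n,r,\ell}\|[F_1,G_p]\|_2^2\le C'(a^j+1)\sup_{|t|\le C'\delta}\ \sum_{r,\ell}\int_{\operatorname{supp}\varphi_1}|\mathcal F_1\psi^\ell(a^{-j}\xi,b^jt-\tau r)|^2\,d\xi\le C'a^{-|j|}. \tag{3.6}$$

For the last inequality, note that boundedly many $r$ contribute for each $t$. Each integral is $O(a^{-2j})$ for $j\ge0$ by Lemma 3.2, and $O(a^j)$ for $j<0$ by Plancherel's theorem. Since $b>1$, the series $\sum_j(1+\rho^j)a^{-|j|}$ converges. So (3.5) applies.

The first inequality in (3.6) also holds for $G_p-\gamma_p$, with the value at $t=0$ subtracted inside the modulus. For fixed $j$, the resulting bound tends to zero with $\delta$, because $\psi^\ell$ is uniformly continuous. Dominated convergence in $j$ now gives

$$\sum_p\big\|[F_1,G_p]-\langle\varphi_1,\gamma_p\rangle\,\chi_\delta(\sigma\,\cdot)\big\|_2^2\to0\qquad(\delta\to0). \tag{3.7}$$

In particular, (3.4) shows that $(\gamma_p)$ has Bessel bound $B$.

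*Step 2: the reconstruction family.* The functions $\Theta_p=U_p\theta_p$ need not have restrictions to the line $x_2=0$. We use logarithmic means instead:

$$\widetilde\eta_p^{\,\delta}=\frac1{\log(1/\delta)}\int_{\delta^2}^{\delta}\Theta_p(\cdot,t)\,\frac{dt}t .$$

Testing (3.4) with $\mathbf 1_E(u)H_p$ for measurable sets $E$ shows that $\|H_p(\cdot,u)\|_2^2\le B$ for almost every $u$. Integrate this against $du/|u|$ over $XY\le|u|\le4XY$. For all $X,Y>0$ we get

$$\int_{X\le|\xi|\le2X}\int_Y^{2Y}|\mathcal F_1\Theta_p(\xi,t)|^2\,\frac{dt}t\,\frac{d\xi}{|\xi|}\le4B\log2. \tag{3.8}$$

By Jensen's inequality, the Fourier transform of $\widetilde\eta_p^{\,\delta}$ has squared norm at most $4B$ in $L^2(\{X\le|\xi|\le2X\},d\xi/|\xi|)$. Summing over dyadic $X$ shows that $\widetilde\eta_p^{\,\delta}$ is bounded in $H^{-1}(\mathbb R)$.

Pass to a subsequence of $\delta$ along which $\widetilde\eta_p^{\,\delta}$ converges weakly in $H^{-1}$ for every $p$. The limits $\widetilde\eta_p$ satisfy i). They do not depend on $\sigma$, $\varphi_1$ or $\varphi_2$. Let $\widetilde\gamma_p$ be $|\xi|^{-1/2}$ times the Fourier transform of $\widetilde\eta_p$.

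Since $\sigma\xi>0$ on the support of $\varphi_2$, we have

$$e_p^\delta:=\big\langle\chi_\delta(\sigma\,\cdot),[F_2,H_p]\big\rangle=\int\frac{\overline{\varphi_2(\xi)}}{|\xi|^{1/2}\log(1/\delta)}\int_{\delta^2/|\xi|}^{\delta/|\xi|}\mathcal F_1\Theta_p(\xi,t)\,\frac{dt}t\,d\xi .$$

Replacing the inner interval by $[\delta^2,\delta]$ affects only a bounded number of the blocks in (3.8). This changes the value by $O(1/\log(1/\delta))$. Hence $e_p^\delta\to\langle\widetilde\gamma_p,\varphi_2\rangle$. By (3.4) we have $\sum_p|e_p^\delta|^2\le B\|\varphi_2\|_2^2$, so the convergence is weak in $\ell^2$ and the limit obeys the same bound.

*Step 3: conclusion.* Combining (3.5), (3.7) and Step 2 gives

$$\Big|\sum_p\langle\varphi_1,\gamma_p\rangle\langle\widetilde\gamma_p,\varphi_2\rangle-\langle\varphi_1,\varphi_2\rangle\Big|\le\varepsilon\|\varphi_1\|_2\|\varphi_2\|_2 .$$

A general $\varphi_2$ is the sum of its restrictions to the two half-lines. So $(\widetilde\gamma_p)$ has Bessel bound $2B$, and the last inequality holds with $2\varepsilon$ and without the sign restriction. By density it holds for all $\varphi_1,\varphi_2\in L^2(\mathbb R)$. Taking $\varphi_1=|\xi|^{1/2}\hat f$ and $\varphi_2=|\xi|^{1/2}\hat g$ proves ii) and iii). ∎

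### 3.2 Proof of Theorem 2.4

We first quantify the nonlocality of $|D|$. Fix a real, nonzero $\omega\in C_c^\infty(0,1)$ once and for all. For $N\in\mathbb N$, let $\mathcal E_N$ be the space of finite linear combinations of the functions

$$\omega\big(4N(x-m)-i\big),\qquad m\in\mathbb Z,\quad i=0,\dots,N-1 .$$

These functions have disjoint supports, all contained in $[0,\frac14]+\mathbb Z$.

**Lemma 3.5.** *For every $f\in\mathcal E_N$ with $\|f\|_2=1$ there is $g\in H^1(\mathbb R)$, supported in $[\frac12,\frac34]+\mathbb Z$, such that*

$$\|f\|_*+\|g\|_*\le CN^2\qquad\text{and}\qquad\langle|D|f,g\rangle\ge e^{-CN}.$$

*Proof.* By the disjointness of the supports, $\|f'\|_2$ and $\|f''\|_2$ are fixed positive multiples of $N$ and $N^2$. After complex conjugation if necessary, we may assume that $\int_0^\infty\xi^2|\hat f|^2\ge cN^2$. For $\operatorname{Im}z\ge0$ put

$$\Phi(z)=2\int_0^\infty\xi\hat f(\xi)e^{2\pi i\xi z}\,d\xi,\qquad V(z)=\sum_{m\in\mathbb Z}|\Phi(z+m)|^2 .$$

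On the real line $\Phi=|D|f+Df$. Thus $\Phi=|D|f$ outside the support of $f$.

On every horizontal line, $\Phi$ has $H^1$-norm at most $CN^2$. By the Sobolev inequality, $V\le V_0:=CN^4$. Since $\int\xi^4|\hat f|^2\le CN^4$, at least half of $\int_0^\infty\xi^2|\hat f|^2$ comes from $\xi\le CN$. Therefore

$$\int_0^1V(x+i)\,dx=4\int_0^\infty\xi^2|\hat f(\xi)|^2e^{-4\pi\xi}\,d\xi\ge e^{-CN}. \tag{3.9}$$

The map $z\mapsto(\Phi(z+m))_m\in\ell^2$ is bounded and holomorphic in the upper half-plane, and continuous up to the boundary. Hence $\log(V/V_0)$ is nonpositive, subharmonic, and at most the Poisson integral of its boundary values.

Let $E=[0.6,0.7]$ and $x\in[0,1]$. The Poisson kernel of the point $x+i$ is at least $1/(2\pi)$ on $E$. By Jensen's inequality,

$$\log\frac{V(x+i)}{V_0}\le\frac1{2\pi}\int_E\log\frac V{V_0}\le\frac{|E|}{2\pi}\log\Big(\frac1{|E|V_0}\int_EV\Big).$$

Together with (3.9), this gives $\int_{E+\mathbb Z}|\Phi|^2=\int_EV\ge e^{-CN}$. Now take $g=\chi\Phi$, where $\chi\geq 0$ is a fixed smooth $1$-periodic function that equals $1$ on $E$ and is supported in $[\frac12,\frac34]+\mathbb Z$. ∎

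*Proof of Theorem 2.4.* Put $P=10R$ and $N=\lceil MP\rceil+1$, so that $N\le12RM$. Let $J\in\mathbb N$, and choose an integer $Q>3RMJ$.

The functions $f(x)=f_0(x/P)$, with $f_0\in\mathcal E_N$ supported in $[0,Q]$, form a space of dimension

$$NQ>M(PQ+3RJ).$$

By (3.2), one of them satisfies $\|f_0\|_2=1$ and $\langle f,\eta_p\rangle=0$ whenever $-J\le j<0$. Let $g_0$ be the function that Lemma 3.5 assigns to $f_0$, and put $g(x)=g_0(x/P)$. This dilation changes neither $\|\cdot\|_*$ nor $\langle|D|\cdot,\cdot\rangle$.

Consider the sum in Proposition 3.1 iii).

- The terms with $j\ge0$ vanish. Indeed, $|I_p|\le2R$, while the supports of $f$ and $g$ are at distance at least $P/4>2R$.
- The terms with $-J\le j<0$ vanish by the choice of $f$.
- The terms with $j<-J$ contribute at most $C'a^{-J/2}$. This follows from (3.1), Proposition 3.1 ii), $\|f\|_2^2=P$ and $\|g\|_*\le CN^2$. The constant does not depend on $J$ or $Q$.

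Hence $e^{-CN}\le C\varepsilon N^4+C'a^{-J/2}$. Letting $J\to\infty$ and enlarging $C$ gives $\varepsilon\ge e^{-CRM}$. ∎

### 3.3 Proof of Corollary 2.5

A family that satisfies (1.1) consists of bounded multiples of the frame elements. It is therefore a reconstruction family of width $R$, and its error is positive by Theorem 2.4.

Now suppose that $(s_\lambda\psi_\lambda)$ has frame bounds $c_1,c_2$, where $\lambda$ runs through the whole system. We may discard zero elements. Then the scalars are bounded, because $|s_\lambda|^2\|\psi_\lambda\|_2^2\le c_2$ and the norms take only finitely many values. The family $\frac2{c_1+c_2}|s_\lambda|^2\psi_\lambda$ has width $R$ and error at most $\frac{c_2-c_1}{c_2+c_1}\le\frac12\big(\frac{c_2}{c_1}-1\big)$. Apply Theorem 2.4. ∎

### 3.4 Proof of Theorem 2.6

We first construct one generator for $\tau=1$, and rescale at the end. We use the following factorization theorem [2]. *If a nonnegative integrable function on $\mathbb R$ extends to an entire function of exponential type at most $4\pi T$, then it equals $|\hat\eta|^2$ for some $\eta\in L^2(\mathbb R)$ supported in $[-T,T]$.*

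*Step 1: the generator.* For an integer $m\ge4$ let

$$q(t)=A_m\,t^2\Big(\frac{\sin\pi t}{\pi t}\Big)^{2m},$$

where $A_m$ is chosen so that $\int_0^\infty q=1$. The last factor is at least $1/4$ for $|t|\le1/(2\sqrt m)$. Hence $A_m\le Cm^{3/2}$, and

$$\int_x^\infty q\le Cm^{3/2}\pi^{-2m}x^{3-2m}\qquad(x>0). \tag{3.10}$$

The function $\xi\int_\xi^{a\xi}q$ is nonnegative, integrable and entire of exponential type at most $2\pi am$. So it equals $|\hat\eta(\xi)|^2$ for some $\eta$ supported in $[-am/2,am/2]$. We have $|\hat\eta(\xi)|\le C'\min\{\xi^2,\xi^{-2}\}$, so $\eta$ is continuous. Moreover,

$$\mu(\xi):=\frac{|\hat\eta(\xi)|^2}{|\xi|}=\int_{|\xi|}^{a|\xi|}q\qquad\text{satisfies}\qquad\sum_{j\in\mathbb Z}\mu(a^{-j}\xi)=1\quad(\xi\ne0).$$

Choose a real $h\in C_c^\infty(-1,1)$ with $\sum_rh(t-r)^2=1$, and put $\psi(x)=\eta(x_1)h(x_2)$.

*Step 2: the full system.* Let $\delta_m=m(2/\pi)^m$. For $\mathcal J\subset\mathbb Z$, let $S_{\mathcal J}$ be the frame operator of all $\pi_\lambda\psi$ with $j\in\mathcal J$. We claim that

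$$\Big\|S_{\mathcal J}-\sum_{j\in\mathcal J}\mu(a^{-j}\xi_1)\Big\|\le C\delta_m, \tag{3.11}$$

where the sum is read as a Fourier multiplier.

Split $\psi=\sum_{i\in\mathbb Z}\psi_{(i)}$ by restricting $\hat\eta$ to the intervals $[i-\frac12,i+\frac12)$. Let $\mu_i$ be the corresponding restrictions of $\mu$. On the support of $WU_p\psi_{(i)}$, the variable $\xi$ lies in an interval of length $a^j$. For fixed $\xi$, the variable $u$ lies in an interval of length $2|\xi|b^{-j}\le(2|i|+1)\rho^{-j}$. So this support meets almost every coset of $a^j\mathbb Z\times\rho^{-j}\mathbb Z$ in at most $2|i|+1$ points.

Use (3.3), apply Parseval's identity in $(n,k)$, and sum over $r$. This gives

$$\sum_{k,n,r}|\langle f,\pi_\lambda\psi_{(i)}\rangle|^2\le(2|i|+1)\int|\hat f(\xi)|^2\mu_i(a^{-j}\xi_1)\,d\xi ,$$

with equality for $i=0$.

For $i\neq0$ we have $\sum_j\mu_i(a^{-j}\xi_1)\le\int_{|i|-1/2}^\infty q$. By (3.10), the norms of the analysis operators of all pieces with $i\ne0$ add up to at most

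$$Cm^{3/4}(2/\pi)^m\sum_{i\ne0}(2|i|-1)^{2-m}\le C\delta_m .$$

Also $\sum_j(\mu-\mu_0)(a^{-j}\xi_1)\le\int_{1/2}^\infty q\le C\delta_m$. This proves (3.11). In particular, $\|S_{\mathbb Z}-\mathrm{Id}\|\le C\delta_m$.

*Step 3: the cone-adapted system.* We use $\psi$ in both cones. Let $w:\mathbb R\to[0,1]$ be an even Lipschitz function that vanishes outside $[-2,2]$ and satisfies $w(s)+w(1/s)=1$. Give an element with scale $j$ and shear $k$ the weight $w(k\rho^j)$ if $j\ge j_0$, and the weight $0$ otherwise. The integer $j_0\ge0$ is chosen below. All elements with nonzero weight belong to the system with aperture $2$.

Let $\Omega$ be the Fourier multiplier with symbol $w(\xi_2/\xi_1)$. The Fourier transform of $\pi_\lambda\psi$ at $\xi$ involves the value of $\hat\psi$ at $\zeta=(a^{-j}\xi_1,\ b^{-j}\xi_2-ka^{-j}\xi_1)$, and $\xi_2/\xi_1=\rho^j(k+\zeta_2/\zeta_1)$. Hence

$$\big(\Omega-w(k\rho^j)\big)\pi_\lambda\psi=\pi_\lambda\varphi_{j,k},\qquad|\hat\varphi_{j,k}|\le C'\rho^j\,\Gamma,\qquad\Gamma(\zeta):=|\zeta_2/\zeta_1|\,|\hat\psi(\zeta)| .$$

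By periodization and the Cauchy–Schwarz inequality, the family $(\pi_\lambda\varphi_{j,k})_{k,n,r}$ has Bessel bound

$$C'\rho^{2j}\ \sup_\zeta\sum_{l\in\mathbb Z^2}\Gamma(\zeta+l)\ \sup_\zeta\sum_k\Gamma(\zeta_1,\zeta_2-k\zeta_1).$$

Both suprema are finite, because $\hat h$ is a Schwartz function and $|\hat\eta(\xi)|\le C'\min\{\xi^2,\xi^{-2}\}$. Summing over $j\ge j_0$, we see that the weighted frame operator of the horizontal part differs from $\Omega S_{\{j\ge j_0\}}$ by at most $C'\rho^{j_0}$. Choose $j_0$ so that this is less than $\delta_m$.

By (3.11), the weighted frame operator of both cones is then within $C\delta_m$ of the multiplier

$$\mathfrak m(\xi)=w(\xi_2/\xi_1)\,q_0(\xi_1)+w(\xi_1/\xi_2)\,q_0(\xi_2),\qquad q_0(t)=\int_0^{a^{1-j_0}|t|}q .$$

This function is continuous, takes values in $[0,1]$, and tends to $1$ at infinity. Fourier transforms of test functions are dense among the continuous functions that vanish at infinity. So there is $\phi_0\in C_c^\infty(\mathbb R^2)$ with $\big||\hat\phi_0|^2+\mathfrak m-1\big|\le\delta_m$.

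As $s\to0$, the frame operator of $(s\,\phi_0(\cdot-sl))_{l\in\mathbb Z^2}$ converges in norm to the multiplier $|\hat\phi_0|^2$, by Poisson summation. We take this family, with small $s$ and weight $1$, as the third part of the system. The weighted frame operator is now within $C\delta_m$ of the identity.

The unweighted system has Bessel bound $C$. So the last estimate persists when we add $\delta_m$ to every weight. The weighted family then satisfies (1.1).

*Step 4: rescaling.* Take $m=\lfloor RM/a\rfloor$. If $C_0$ is large enough, then $C\delta_m\le e^{-cRM/a}<1$, so both systems are frames. The unitary map $f\mapsto Mf(M\,\cdot)$ turns them into shearlet systems with $\tau=1/M$ and the $M$ separable generators

$$M\psi(Mx_1-\ell,\ Mx_2),\qquad -M/2<\ell\le M/2 .$$

These have trace rank $M$ and vanish for $|x_1|>R/2+1/2$. Since $R\ge1$, the systems have width $R$. ∎

### 3.5 Proof of Theorem 2.9

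In both parts we assume that the envelope exists and apply Proposition 3.1 with $\varepsilon=0$. This gives

$$\langle|D|f,g\rangle=\sum_p\langle f,\eta_p\rangle\langle\widetilde\eta_p,g\rangle\qquad(f,g\in H^1(\mathbb R)). \tag{3.12}$$

*Proof of i).* We continue (3.12) analytically from positive to negative frequencies.

*Step 1: the fine scales.* Each $\eta_p$ has mean zero by Lemma 3.2. Each $\widetilde\eta_p$ is integrable, and by Proposition 3.1 ii) its Fourier transform is square integrable against $d\xi/|\xi|$. So it has mean zero as well. We can therefore write $\eta_p=DZ_p$ and $\widetilde\eta_p=D\widetilde Z_p$, where

$$|Z_p|\le C'\mathbf 1_{I_p},\qquad|\widetilde Z_p(x)|\le C'e^{-\nu|a^jx-n|}.$$

The terms with $j\ge0$ in (3.12) add up to $\langle TDf,Dg\rangle$, where $T$ has the kernel

$$T(x,y)=\sum_{p:\,j\ge0}\widetilde Z_p(x)\overline{Z_p(y)},\qquad|T(x,y)|\le C'\sum_{j\ge0}e^{-\nu a^j|x-y|}.$$

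By Young's inequality, the kernels $T(x,y)e^{-2\pi iz(x-y)}$ define a bounded holomorphic family of operators $T_z$ on $L^2(\mathbb R)$ for $|\operatorname{Im}z|<\nu/(4\pi)$.

Put $N=6M$ and $z_0=-2N-1$. Let $\Pi$ be the orthogonal projection onto the functions with spectrum in $[0,2N]$. On the range of $\Pi$ define

$$X(z)=(D+z)-(D+z)\Pi T_z(D+z).$$

This family is holomorphic, with norm at most some $\Lambda\ge1$, on the rectangle

$$\mathcal R=\{z:|\operatorname{Re}z|<2N+2,\ |\operatorname{Im}z|<\nu/(4\pi)\}.$$

For real $z$, define $Y(z)$ by the same formula with the first term replaced by $|D+z|$. Then

$$X(z)=Y(z)\quad(0\le z\le1),\qquad X(z_0)=Y(z_0)-2|D+z_0|. \tag{3.13}$$

Apply (3.12) to $e^{2\pi izx}f$ and $e^{2\pi izx}g$, with $f,g$ in the range of $\Pi$. By Proposition 3.1 ii),

$$\|Y(z)f\|_2^2\le C'\sum_{p:\,j<0}|\langle e^{2\pi izx}f,\eta_p\rangle|^2\qquad(z_0\le z\le1). \tag{3.14}$$

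*Step 2: the coarse scales.* Choose a Schwartz function $\omega$ with spectrum in $[0,2]$ and orthonormal integer translates. For $Q\in\mathbb N$ let $\mathcal V$ be the span of the functions $\sqrt N\,\omega(Nx-i)$ with $0\le i<NQ$. Put $m=2MQ$, so that $\dim\mathcal V=3m$.

Let $0<\gamma<1$. We claim that the following holds for large $Q$: for every $z\in[z_0,1]$, there is a subspace of $\mathcal V$ of codimension at most $m$ on which $\|Y(z)f\|_2\le\gamma\|f\|_2$.

By (3.1), the terms with $j<-J$ contribute at most $C'a^{-J}\|f\|_2^2$ to (3.14). The terms for which $I_p$ misses $[-d,Q+d]$ contribute at most $C'\|f\|^2_{L^2(\mathbb R\setminus[-d,Q+d])}$. By the decay of $\omega$, this is at most $C'd^{-1}\|f\|_2^2$, uniformly in $Q$. Choose $J$ and $d$ so that these two contributions together are at most $\gamma^2\|f\|_2^2$.

By (3.2), the remaining terms vanish on a subspace of codimension at most $M(Q+2d+3RJ)$. This is at most $m$ for large $Q$, which proves the claim.

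*Step 3: a determinant.* Choose $\mathcal U\subset\mathcal V$ of dimension $2m$ on which $Y(z_0)$ has norm at most $\gamma$. Let $\Delta(z)$ be the determinant of the compression of $X(z)$ to $\mathcal U$. It is holomorphic on $\mathcal R$, and $|\Delta|\le\Lambda^{2m}$.

On the range of $\Pi$ we have $|D+z_0|\ge1$. So (3.13) gives $|\langle X(z_0)f,f\rangle|\ge\|f\|_2^2$ for $f\in\mathcal U$, and hence $|\Delta(z_0)|\ge1$.

For $z\in[0,1]$, the claim and (3.13) show that at least $m$ singular values of the compression are at most $\gamma$. Hence $|\Delta(z)|\le(\gamma\Lambda)^m$ on $[0,1]$.

Let $\vartheta>0$ be the harmonic measure of $[0,1]$ at $z_0$ in the domain $\mathcal R\setminus[0,1]$. The two-constants theorem [16] states that

$$|\Delta(z_0)|\le\Big(\sup_{[0,1]}|\Delta|\Big)^{\vartheta}\Big(\sup_{\mathcal R}|\Delta|\Big)^{1-\vartheta}.$$

Taking $m$-th roots gives $1\le\gamma^\vartheta\Lambda^2$. Neither $\vartheta$ nor $\Lambda$ depends on $\gamma$ or $Q$. For small $\gamma$ this is a contradiction. ∎

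*Proof of ii).* Let $I$ be the interval from Definition 2.7. There is $f\in C_c^\infty(I)$ that is orthogonal to all $\eta_p$ with $j<0$, but not to all polynomials of degree at most $K$. Let $K_0\le K$ be the order of its first nonzero moment. Outside the support of $f$,

$$|D|f(x)=-\frac1{2\pi^2}\int\frac{f(y)}{(x-y)^2}\,dy .$$

As $x\to\infty$, this is asymptotic to a nonzero multiple of $x^{-K_0-2}$.

On the other hand, only terms with $j\ge0$ occur in (3.12). For each such $j$ we have $\sum_{n,r,\ell}|\langle f,\eta_p\rangle|\le C'a^j$. If $\langle f,\eta_p\rangle\ne0$, then $|n|\le C'a^j$, and so $|\widetilde\eta_p(x)|\le C'a^j(a^jx)^{-s}$ for large $x$. Since $s>2$, it follows that

$$\big||D|f(x)\big|\le C'x^{-s}\sum_{j\ge0}a^{(2-s)j}\le C'x^{-s}$$

for large $x$. This contradicts $s>K_0+2$. ∎

## 4 Discussion and future work

The identifiability hypothesis of [14] fails for every shearlet frame in the sense of Definition 2.1. It can be met up to an error $\varepsilon$, and the necessary and sufficient size of $RM$ for this is of order $\log(1/\varepsilon)$. Allowing arbitrary reconstructing functions of the same width, in place of multiples of the shearlets, does not improve this order.

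Several questions remain open.

- The constants in the exponents of Theorems 2.4 and 2.6 do not match. Our cone-adapted construction also uses weights and aperture $2$. We do not know the optimal error for aperture $1$.
- We do not know whether the exponent $K+2$ in Theorem 2.9 is attained. Nor do we know whether generators that are not of finite order can have duals that decay faster than every polynomial.
- In dimension $d$, the change of variables $W$ produces the symbol $|\xi|^{d-1}$. This is a polynomial when $d$ is odd, so our method gives no obstruction in three dimensions.
- Our results concern systems in $L^2(\mathbb R^2)$. They do not cover a digital transform of fixed size. They also do not exclude that (1.1) holds for the particular vectors that occur in a recovery proof, which by a remark in [14] is all that is needed there.
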